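\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Exact Sample Complexity Exponent of the Scaled Scenario Approach over Long Horizons of I.I.D. Weibull-Type Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling the sampled constraints by a factor $s>1$ is known to cut the number of scenarios needed for violation level $\varepsilon$ from order $\varepsilon^{-1}$ to about $\varepsilon^{-s^{-\alpha}}$, where $\alpha$ is the tail index of the uncertainty. This guarantee lets $\varepsilon\to0$ in one fixed problem, so it does not cover a number of uncertain parameters that grows like $\log(1/\varepsilon)$ or faster. We determine the exact worst-case exponent of the method for $T$ independent, identically distributed, zero-mean disturbances and for constraints that are convex separately in the decision and in the uncertainty. The disturbance density is assumed to be everywhere positive, with a regularly varying negative logarithm. The exponent is given by a variational formula involving $T/\log(1/\varepsilon)$ and the law of a single disturbance. The guarantee holds for all $\varepsilon$ below a threshold that depends neither on the horizon nor on the design problem, and bilinear problems with one design variable attain the exponent. The value $s^{-\alpha}$ stays valid for all horizons if $\alpha\le1$. It fails on long horizons if $\alpha>2$, and also for some Gaussian mixtures. For $T=O(\log(1/\varepsilon))$, the formula holds without the zero-mean condition.
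\end{abstract}

\section{Introduction}\label{sec:intro}

A chance-constrained design must meet its specifications except on an event of prescribed probability $\varepsilon$. The scenario approach \cite{CC06,CG08,Cal10} computes such a design by imposing the specifications at $N$ random samples of the uncertainty. It preserves convexity and applies to every distribution, but it needs $N$ of order $1/\varepsilon$, which is prohibitive at high reliability.

Choi, Deo, Lagoa and Subramanyam \cite{CDLS24} proposed to tighten bilinear sampled constraints by a factor $s$. For densities that decay roughly like $\exp(-\|z\|^\alpha)$, their main theorem states that order $\varepsilon^{-s^{-\alpha}}$ samples give a violation probability of at most $\varepsilon^{1-o(1)}$. The problem, and in particular the dimension of the uncertainty, is held fixed as $\varepsilon\to0$.

In predictive control, however, the uncertainty is a sequence of $T$ disturbances, and $T$ is rarely small compared with $\log(1/\varepsilon)$. Even at $\varepsilon=10^{-9}$ this logarithm is below $21$. A constraint can then be violated by many moderate disturbances acting together, and the tail index does not control the probability of such events. We therefore ask how many scaled samples are needed when the horizon and the design problem are arbitrary.

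We answer this question, at the level of the exponent, for i.i.d. disturbances with a positive density of the above type (Assumption~\ref{as:rv}) and constraints that are convex in each argument. For zero-mean disturbances and fixed $s$, number of design variables and confidence level, the worst-case sample complexity of the scaled scenario approach is
\[
\varepsilon^{-\theta(\tau)+o(1)},\qquad \tau=\frac{T}{\log(1/\varepsilon)},\qquad
\theta(\tau)=\inf_{0<\kappa<s^\alpha}\frac{1+\tau D(\kappa)}{\kappa},
\]
uniformly in $T$. The function $D$, defined in \eqref{eq:D}, involves only one disturbance. For a nonzero mean the same formula holds as long as $\tau$ stays bounded. Since $\theta(0)=s^{-\alpha}$, the exponent of \cite{CDLS24} is the left endpoint of this curve. In the zero-mean case the curve is flat if $\alpha\le1$, whereas for $\alpha>2$ it exceeds $s^{-\alpha}$ at every $\tau>0$. In that case it also never exceeds $s^{-\min\{\alpha,1\}}$, so scaling saves a power of $\varepsilon$ however long the horizon is.

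The closest earlier work is the sequel \cite{CDLS26} to \cite{CDLS24}. It proves feasibility at level $\varepsilon$ itself for small $\varepsilon$, and it allows asymptotically homogeneous constraints and distributions supported on cones. Its threshold on $\varepsilon$ depends on the problem. The scaling laws in \cite{BJZ24,DM25} also concern a fixed problem. Scaling of scenarios goes back to Nemirovski and Shapiro \cite{NS06}, whose nonasymptotic guarantees rest on a concentration property of the sampling distribution. Sharp dimension-free bounds on the measure of dilated sets are known for Gaussian laws \cite{LS70,LO99}, so the centered Gaussian case of our result is not new. They are also known for coordinatewise symmetric monotone sets (ideals) under certain Weibull and gamma product laws \cite{NT12}. Theorem~\ref{thm:dilation} below gives the sharp exponent for arbitrary convex sets and a nonparametric class of product laws.

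The condition $D(\kappa)=0$ is Janson's strong hypercontractivity \cite{Jan83}, restricted to log-convex functions, as studied by Graczyk, Kemp, Loeb and \.Zak \cite{GKLZ10}. That inequality compares moments of convex functions, while we must compare probabilities of sets without losing anything in the exponent. Our main technical step extends it to all bounded Lipschitz functions, by means of a convex envelope in which the variance is limited. This envelope and its tensorization are modeled on the infimum-convolution method \cite{Mau91,GRST17}.

Section~\ref{sec:problem} states the problem and recalls the scenario bound. Section~\ref{sec:results} presents the main results, and Section~\ref{sec:examples} evaluates the exponent in examples. The proofs are in the Appendix.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $t^+=\max\{t,0\}$. Convex functions are real-valued. A positive measurable function $q$ is regularly varying with index $\alpha$ if $q(tu)/q(u)\to t^\alpha$ as $u\to\infty$, for every $t>0$.

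\section{Problem Description and Background}\label{sec:problem}

Let $\xi=(w_1,\dots,w_T)\in\R^{dT}$, where the $w_t$ are independent copies of a random vector $w\in\R^d$ with law $\mu$. We study
\begin{equation}\tag{$\mathrm{CCP}_\varepsilon$}\label{eq:ccp}
\min_{x\in X}\ c(x)\quad\text{s.t.}\quad V(x):=\Pb\big(g(x,\xi)>0\big)\le\varepsilon .
\end{equation}
Here $X\subset\R^n$ is compact and convex, $c$ is convex, and $g:\R^n\times\R^{dT}\to\R$ is convex in each argument when the other is fixed. We call $(X,c,g)$ an \emph{instance}. An instance is \emph{bilinear} if
\[
g(x,z)=\max_{i=1,\dots,m}x^\top A^{(i)}z-1 .
\]
The problem of \cite{CDLS24} is the bilinear case with $T=1$, since the coordinates of $w$ need not be independent. The general form also covers linear systems under affine disturbance feedback with convex state and input constraints. A linear filter that correlates the disturbances in time can be absorbed into $g$.

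\begin{assumption}\label{as:rv}
The law $\mu$ has density $e^{-Q}$ with $Q:\R^d\to\R$. There are a regularly varying function $q$ with index $\alpha>0$ and a positive continuous function $\lambda$ on the unit sphere such that $Q(uz)/q(u)\to\lambda(z)$ as $u\to\infty$, uniformly over $\|z\|=1$.
\end{assumption}

This is the tail condition of \cite{CDLS24}, in the form given to it in \cite[Assumption~2.3]{CDLS26}, with support $\R^d$. It is in force throughout, and it implies that all moments of $w$ are finite. The limit is written on the nonnegative orthant in \cite{CDLS24}. We require it in all directions, and Section~\ref{sec:examples} shows that our uniform guarantee can fail for laws supported on the orthant.

\subsection{Overview of the Scaled Scenario Approach}

Fix $s>1$. Given independent copies $\xi^{(1)},\dots,\xi^{(N)}$ of $\xi$, the scaled sampled problem is
\begin{equation}\tag{$\mathrm{SSP}_{N,s}$}\label{eq:ssp}
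\min_{x\in X}\ c(x)\quad\text{s.t.}\quad g(x,s\xi^{(j)})\le0,\quad j=1,\dots,N .
\end{equation}
For bilinear instances this replaces the right-hand side $1$ by $1/s$, exactly as in \cite{CDLS24}. When the problem is feasible, $\hat x_{N,s}$ denotes its lexicographically smallest minimizer.

Let $V_s(x)=\Pb(g(x,s\xi)>0)$. We apply the classical scenario bound \cite{CG08,Cal10} to the epigraph form of \eqref{eq:ssp}, which has $n+1$ variables. For $p\in(0,1)$ it gives
\begin{equation}\label{eq:scenario}
\Pb\big(\text{\eqref{eq:ssp} is feasible and }V_s(\hat x_{N,s})>p\big)
\le\sum_{i=0}^{n+1}\binom Ni p^i(1-p)^{N-i}\le2^{n+1}e^{-pN/2}.
\end{equation}
The right-hand side is at most $\beta$ if $N\ge\underline N(p/2,\beta)$, where
\[
\underline N(p,\beta):=\Big\lceil\frac2p\Big(\log\frac1\beta+n\Big)\Big\rceil .
\]
The question is thus how small $V_s(x)$ must be in order to force $V(x)\le\varepsilon$.

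\section{Main Results: Scaled Sampled Problem over Long Horizons}\label{sec:results}

For $\kappa>0$ and $\tau\ge0$, define
\begin{align}
D(\kappa)&=\sup\big\{\log\E e^{\kappa f(w/s)}:\ f:\R^d\to\R\text{ convex},\ \E e^{f(w)}\le1\big\},\label{eq:D}\\
\theta(\tau)&=\inf_{0<\kappa<s^\alpha}\frac{1+\tau D(\kappa)}{\kappa}.\label{eq:theta}
\end{align}
When $\E w=0$, we also put $\kappa^*=\sup\{\kappa\in(0,s^\alpha):D(\kappa)=0\}$. These quantities depend only on $\mu$ and $s$. Algorithm~\ref{alg} differs from the procedure of \cite{CDLS24} in its sample size.

\begin{algorithm}[ht]
\caption{Scaled scenario approach with horizon $T$}\label{alg}
\KwIn{Levels $\varepsilon$ and $\beta$, scaling factor $s>1$, slack $\eta>0$}
\KwOut{Design $\hat x_{N,s}$}
Set $\tau=T/\log(1/\varepsilon)$ and draw $N\ge\underline N(\varepsilon^{\theta(\tau)+\eta},\beta)$ independent copies of $\xi$\\
Solve \eqref{eq:ssp}
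\end{algorithm}

The main theorem shows that this sample size suffices and that its exponent cannot be lowered.

\begin{theorem}[Exact sample complexity exponent]\label{thm:main}
Let Assumption~\ref{as:rv} hold. Fix $s>1$, $\eta>0$ and $\bar\tau\in(0,\infty]$, where $\bar\tau=\infty$ is allowed only if $\E w=0$. There is $\varepsilon_0>0$, depending only on $\mu,s,\eta,\bar\tau$, such that the following hold for all $\varepsilon\le\varepsilon_0$ and all $T$ with $\tau:=T/\log(1/\varepsilon)\le\bar\tau$.
\begin{enumerate}
\item[(a)] Take any $n$, any instance, any $\beta\in(0,1)$ and any $N\ge\underline N(\varepsilon^{\theta(\tau)+\eta},\beta)$. With probability at least $1-\beta$, either \eqref{eq:ssp} is infeasible or $V(\hat x_{N,s})\le\varepsilon$.
\item[(b)] There is an instance with $n=1$ for which \eqref{eq:ssp} is always feasible and, for every $N\le\varepsilon^{-\theta(\tau)+\eta}$,
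\[
\Pb\big(V(\hat x_{N,s})>\varepsilon\big)\ge1-\varepsilon^{\eta/2}.
\]
If $\E w=0$, this instance can be taken to be bilinear.
\end{enumerate}
\end{theorem}

The theorem follows from a statement about dilations of convex sets. Define
\[
p_T(\varepsilon)=\inf\big\{\Pb(s\xi\notin K):\ K\subset\R^{dT}\text{ closed and convex},\ \Pb(\xi\notin K)>\varepsilon\big\}.
\]
Taking $K=\{z:g(x,z)\le0\}$ shows that, in every instance,
\begin{equation}\label{eq:transfer}
V_s(x)<p_T(\varepsilon)\quad\Longrightarrow\quad V(x)\le\varepsilon .
\end{equation}

\begin{theorem}[Sharp dilation exponent]\label{thm:dilation}
Let $\mu$, $s$ and $\bar\tau$ be as in Theorem~\ref{thm:main}. Then
\[
\lim_{\varepsilon\to0^+}\ \sup_{1\le T\le\bar\tau\log(1/\varepsilon)}
\left|\frac{\log p_T(\varepsilon)}{\log\varepsilon}-\theta\Big(\frac{T}{\log(1/\varepsilon)}\Big)\right|=0 .
\]
\end{theorem}

The next result describes the curve $\theta$.

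\begin{proposition}\label{prop:theta}
The function $D$ is finite on $(0,s^\alpha)$. The function $\theta$ is continuous, concave and nondecreasing on $[0,\infty)$, and $\theta(0)=s^{-\alpha}$. If $\E w=0$, then
\begin{equation}\label{eq:kappa}
s^{\min\{\alpha,1\}}\le\kappa^*\le s^{\min\{\alpha,2\}}
\qquad\text{and}\qquad
\theta(\infty):=\lim_{\tau\to\infty}\theta(\tau)=\frac1{\kappa^*}.
\end{equation}
If moreover $\kappa^*<s^\alpha$, then $\theta(\tau)>s^{-\alpha}$ for every $\tau>0$.
\end{proposition}

Thus $s^{-\alpha}$ is the correct exponent whenever $T=o(\log(1/\varepsilon))$. For a zero-mean law, either it is correct for all horizons, or it is too small as soon as $T$ is a positive multiple of $\log(1/\varepsilon)$. A designer need not compute $D$ in the zero-mean case, because replacing $\theta(\tau)$ by $s^{-\min\{\alpha,1\}}$ in Algorithm~\ref{alg} can only increase $N$. A known nonzero mean is handled by scaling about it, since $w-\E w$ also satisfies Assumption~\ref{as:rv}.

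Theorem~1 of \cite{CDLS24} is stated for arbitrary feasible points of the sampled problem. Our guarantee extends to these as well.

\begin{corollary}\label{cor:all}
Let $\mu$, $s$ and $\bar\tau$ be as in Theorem~\ref{thm:main}, and fix $n$ and $\beta$. Consider bilinear instances, possibly depending on $\varepsilon$, with $\tau\le\bar\tau$ and $\log m\le\varepsilon^{-o(1)}$. If $N\ge\varepsilon^{-\theta(\tau)+o(1)}$, then with probability at least $1-\beta$ every feasible point $x$ of \eqref{eq:ssp} satisfies $V(x)\le\varepsilon^{1-o(1)}$. If the instance is fixed and the samples are initial segments of one i.i.d. sequence, a single event of probability at least $1-\beta$ serves for all $\varepsilon$.
\end{corollary}

With $T=1$ and $N\ge\underline N(\varepsilon^{s^{-\alpha}},\beta)$, this is the conclusion of \cite[Theorem~1]{CDLS24}. As in \cite{CDLS24,CDLS26}, the threshold on $\varepsilon$ is not explicit. Our lower bound concerns \eqref{eq:ssp}, not all possible algorithms, and we make no claim about the cost $c(\hat x_{N,s})$.

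\section{Analytical Examples}\label{sec:examples}

The upper bound on $\kappa^*$ in \eqref{eq:kappa} is attained for every $\alpha$, and the lower bound is approached already at $\alpha=2$.

\begin{proposition}\label{prop:ex}
Let $d=1$.
\begin{enumerate}
\item[(a)] If $w$ has density proportional to $\exp(-|z/\sigma|^\alpha)$, where $\alpha,\sigma>0$, then $\kappa^*=s^{\min\{\alpha,2\}}$.
\item[(b)] If $\mu=(1-\rho)\mathcal N(0,\rho)+\rho\,\mathcal N(0,1)$, where the second argument is the variance, then $\alpha=2$, but $\kappa^*\to s$ as $\rho\to0^+$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{Sample complexity exponents for zero-mean disturbances under Assumption~\ref{as:rv}}\label{tab}
\begin{tabular}{lcc}
\toprule
Law of one disturbance & $\theta(0)$ & $\theta(\infty)$\\
\midrule
Any law with $\alpha\le1$ & $s^{-\alpha}$ & $s^{-\alpha}$\\
Scalar generalized Gaussian, $1<\alpha\le2$ & $s^{-\alpha}$ & $s^{-\alpha}$\\
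Scalar generalized Gaussian, $\alpha>2$ & $s^{-\alpha}$ & $s^{-2}$\\
Any law with $\alpha>2$ & $s^{-\alpha}$ & in $[s^{-2},s^{-1}]$\\
Mixture in Proposition~\ref{prop:ex}(b) & $s^{-2}$ & tends to $s^{-1}$ as $\rho\to0$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the resulting exponents. For $s=1.2$ and a density proportional to $e^{-z^4}$, the exponent rises from about $0.48$ on short horizons to about $0.69$ on long ones. The last row shows that the tail index alone does not determine the long-horizon exponent.

Finally, we explain why the support matters. Let $w\in\R^2$ have independent standard exponential coordinates, and let $K=\{z:z_1-uz_2\le1\}$. Then $\Pb(w\notin K)=e^{-1}/(1+u)$ and $\Pb(sw\notin K)=e^{-1/s}/(1+u)$. Both tend to zero as $u\to\infty$, and their ratio is constant. On the orthant, therefore, scaling need not improve the exponent uniformly over instances, even for $T=1$.

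\appendix
\section*{Appendix}

We first prove two lemmas on the distribution, together with Proposition~\ref{prop:theta}. We then establish an inequality for one disturbance, extend it to $T$ disturbances, and deduce the theorems. Throughout, $b=\E w$ and
\[
S_\delta z=z/s+\delta\,(z/s-b),\qquad z\in\R^d,\ \delta\ge0 .
\]
On $\R^{dT}$, the map $S_\delta$ acts on each of the $T$ blocks.

\subsection*{A. Preliminary Results}

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item[(a)] For $a\ne0$, the function $u\mapsto-\log\Pb(a^\top w>u)$ is regularly varying with index $\alpha$.
\item[(b)] There are $r_0>0$, a locally bounded Borel function $M\ge0$, and random vectors $Y_y$, $y\in\R^d$, such that $\E Y_y=y$, $\|Y_y-y\|\le r_0$, and $\E f(Y_y)\le M(y)$ for every continuous $f$ with $\E e^{f(w)}\le1$. Moreover, $M(y)/Q(y)\to1$ as $\|y\|\to\infty$.
\item[(c)] If $0<\kappa<s^\alpha$, there is $\delta_0>0$ such that the functions $e^{\kappa M(S_\delta z)}$, $0\le\delta\le\delta_0$, have a common $\mu$-integrable majorant.
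\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:rv} and the uniform convergence theorem for regularly varying functions \cite[Section~1.5]{BGT87}, we have $Q(z)=\|z\|^{\alpha+o(1)}$ as $\|z\|\to\infty$, and
\begin{equation}\label{eq:ratio}
Q(z_k')/Q(z_k)\to t^\alpha\quad\text{if } t>0,\ \|z_k\|\to\infty\text{ and }\|z_k'-tz_k\|=o(\|z_k\|).
\end{equation}

(a) Assume $\|a\|=1$, and extend $\lambda$ homogeneously with degree $\alpha$. We have
\[
\Pb(a^\top w>u)=u^d\int_{a^\top z>1}e^{-Q(uz)}\,dz .
\]
On $\{\|z\|\ge1\}$, the ratio $Q(uz)/q(u)$ tends to $\lambda(z)$ locally uniformly. By Potter's bounds \cite[Theorem~1.5.6]{BGT87}, for large $u$ it is at least a positive constant times $\|z\|^{\alpha/2}$ on this set. Since $\log u=o(q(u))$, Laplace's method gives $-\log\Pb(a^\top w>u)/q(u)\to\inf_{a^\top z>1}\lambda(z)\in(0,\infty)$.

(b) If the law of $Y_y$ is at most $e^{M(y)}\mu$, then $\E f(Y_y)\le\log\E e^{f(Y_y)}\le M(y)$. It suffices to arrange this. Fix a large $R_0$. For $\|y\|>R_0$, let $Y_y$ be uniform on the open unit ball around $y$, whose volume we denote by $v_d$. Set $M(y)=\sup_{\|z-y\|<1}Q(z)-\log v_d$. This function is lower semicontinuous, locally bounded and positive for $\|y\|>R_0$, and $M/Q\to1$ by \eqref{eq:ratio}.

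For $\|y\|\le R_0$, fix unit balls $B_0,\dots,B_d$ such that the convex hull of the points $\E[w\mid w\in B_i]$ contains all such $y$. Balls around the vertices of a large simplex will do. Let the law of $Y_y$ be a mixture of the laws $\mu(\cdot\mid B_i)$ with mean $y$, and set $M(y)=-\log\min_i\mu(B_i)$.

(c) Choose $\delta_0$ and $\gamma$ with $\kappa((1+\delta_0)/s)^\alpha<\gamma<1$. By \eqref{eq:ratio} and compactness of $[0,\delta_0]$, we have $\kappa M(S_\delta z)\le\gamma Q(z)$ for all $\delta\le\delta_0$ and all $z$ outside a large ball. The function $e^{-(1-\gamma)Q}$ is integrable there. Inside the ball, $M(S_\delta z)$ is bounded.
\end{proof}

\begin{lemma}\label{lem:ball}
For every $u>0$ there is $\chi(u)>0$, independent of $T$, such that each closed convex $K\subset\R^{dT}$ with $\Pb(\xi\notin K)<\chi(u)$ contains the ball of radius $u$ around $\E\xi$.
\end{lemma}

\begin{proof}
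By separation, it suffices to bound $\Pb(a^\top(\xi-\E\xi)>u)$ from below, uniformly over $T$ and unit vectors $a=(a_1,\dots,a_T)$. Put $Z_t=a_t^\top(w_t-b)$. There are positive constants $\sigma_-,\sigma_+,C$, depending only on $\mu$, with
\[
\sigma_-^2\|a_t\|^2\le\E Z_t^2\le\sigma_+^2\|a_t\|^2,\qquad \E|Z_t|^3\le C\|a_t\|^3 .
\]
By the Berry--Esseen theorem, there is $\gamma=\gamma(u)>0$ such that the probability is at least $\frac12\Pb(\mathcal N(0,1)>u/\sigma_-)$ whenever $\max_t\|a_t\|\le\gamma$.

Otherwise $\|a_t\|>\gamma$ for some $t$. By Chebyshev's inequality, the sum of the other terms is at least $-2\sigma_+$ with probability at least $3/4$. By independence, the probability in question is at least
\[
\tfrac34\inf_{\|v\|=1}\Pb\big(v^\top(w-b)>(u+2\sigma_+)/\gamma\big).
\]
This is the infimum of a positive continuous function on the unit sphere of $\R^d$, so it is positive.
\end{proof}

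\begin{proof}[Proof of Proposition~\ref{prop:theta}]
Taking $f=0$ shows that $D\ge0$. Monotonicity of $L^\kappa$ norms shows that $D(\kappa)/\kappa$ is nondecreasing. Every $f$ in \eqref{eq:D} satisfies $f(y)\le\E f(Y_y)\le M(y)$, so $D(\kappa)<\infty$ for $\kappa<s^\alpha$ by Lemma~\ref{lem:tail}(c). As an infimum of nondecreasing affine functions, $\theta$ is concave, nondecreasing and upper semicontinuous. It is finite, and hence continuous on $[0,\infty)$. Clearly $\theta(0)=s^{-\alpha}$.

Let $b=0$. For the lower bound on $\kappa^*$ we follow \cite[Proposition~4.2]{GKLZ10}. For $f$ in \eqref{eq:D}, Jensen's inequality gives $f(0)\le0$, so $sf(z/s)\le f(z)+(s-1)f(0)\le f(z)$. Hence $D=0$ on $(0,s]$.

The upper bound needs proof only if $\alpha>2$. In that case, for $a\ne0$, the function $\Lambda(t)=\log\E e^{ta^\top w}$ is finite and $\Lambda(t)\sim t^2\,\E(a^\top w)^2/2$ as $t\to0$. If $D(\kappa)=0$, then $\Lambda(\kappa t/s)\le\kappa\Lambda(t)$, and so $\kappa\le s^2$.

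Since $D=0$ on $(0,\kappa^*)$, we have $s^{-\alpha}\le\theta\le1/\kappa^*$. This settles the case $\kappa^*=s^\alpha$. Otherwise, each $\kappa_1\in(\kappa^*,s^\alpha)$ has $D(\kappa_1)>0$, and splitting the infimum at $\kappa_1$ gives
\[
\theta(\tau)\ge\min\big\{1/\kappa_1,\ s^{-\alpha}+\tau D(\kappa_1)/\kappa_1\big\}.
\]
Both remaining claims follow.
\end{proof}

\subsection*{B. One Disturbance}

For $r>0$ and a bounded Lipschitz function $f$ on $\R^d$, define
\[
\cC_rf(y)=\inf\big\{\E f(y+W):\ \E W=0,\ \E\|W\|^2\le r\big\}.
\]
The function $\cC_rf$ is again bounded and Lipschitz, and $\cC_rf\le f$. The operator $\cC_r$ is monotone and commutes with adding constants.

\begin{lemma}\label{lem:one}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $0<\kappa<s^\alpha$ and $D'>D(\kappa)$;
\item[(ii)] $b=0$, $1\le\kappa<\kappa^*$ and $D'=0$.
\end{enumerate}
Then there are $r,\delta>0$ such that every bounded Lipschitz $f$ satisfies
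\begin{equation}\label{eq:one}
\E\exp\big(\kappa\,\cC_rf(S_\delta w)\big)\le e^{D'}\big(\E e^{f(w)}\big)^\kappa .
\end{equation}
\end{lemma}

Case (ii) is what permits arbitrary horizons, because any positive $D'$ will later be multiplied by $T$.

\begin{proof}
Suppose the claim is false. Then for every integer $k\ge1$, some $f_k$ with $\E e^{f_k(w)}=1$ violates \eqref{eq:one} for $r=k$ and $\delta=1/k$.

\smallskip\noindent\emph{A convex limit.} For $\|y\|^2\le k$, let
\[
\phi_k(y)=\inf\big\{\E f_k(Y):\ \E Y=y,\ \E\|Y\|^2\le k\big\}.
\]
Mixing laws shows that $\phi_k$ is convex, and $\cC_kf_k\le\phi_k\le f_k$ on its domain. By Lemma~\ref{lem:tail}(b), $\phi_k(y)\le M(y)$ when $(\|y\|+r_0)^2\le k$, and $\cC_kf_k\le M$ everywhere when $k\ge r_0^2$. On any bounded set and for large $k$, convexity therefore gives
\[
2\phi_k(0)-M(-y)\le\phi_k(y)\le\tfrac12\big(\phi_k(0)+M(2y)\big).
\]
A locally bounded sequence of convex functions has a locally uniformly convergent subsequence \cite[Theorem~10.9]{Roc70}. Passing to a subsequence, we may thus assume that $\phi_k\to\phi$ locally uniformly, where $\phi$ is either a finite convex function or identically $-\infty$.

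Fatou's lemma gives $\E e^{\phi(w)}\le1$. The reverse Fatou lemma, justified by Lemma~\ref{lem:tail}(c), gives
\begin{equation}\label{eq:fatou}
e^{D'}\le\limsup_k\E\exp\big(\kappa\,\cC_kf_k(S_{1/k}w)\big)\le\E e^{\kappa\phi(w/s)} .
\end{equation}
So $\phi$ is finite and $D'\le D(\kappa)$. This is a contradiction in case (i).

In case (ii), choose $\kappa'\in(\kappa,\kappa^*)$. By \eqref{eq:fatou} and $D(\kappa')=0$,
\[
1\le\|e^{\phi(w/s)}\|_{L^\kappa}\le\|e^{\phi(w/s)}\|_{L^{\kappa'}}\le1 .
\]
Equality forces $\phi(w/s)=0$ almost surely, so $\phi\equiv0$. We now show that $f_k$ satisfies \eqref{eq:one} for large $k$, which gives the contradiction.

\smallskip\noindent\emph{A decomposition of $\mu$.} Since $b=0$, we have $S_{1/k}z=z/s_k$, where $s_k=s/(1+1/k)\uparrow s$. Since $\kappa<\kappa^*\le s^2$, we can fix $\gamma\in(0,1-1/s)$ with
\begin{equation}\label{eq:gamma}
\max\{\kappa/s,\ \kappa^2/s^2\}+\gamma\kappa^2<\kappa .
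\end{equation}
By \eqref{eq:ratio}, $M/Q\to1$ and $\kappa<s^\alpha$, there is $R$ such that, for all large $k$ and all $\|y\|\ge R/s$,
\begin{equation}\label{eq:far}
s_k^d\exp\big((\kappa-1)(M(y)+1)-Q(s_ky)\big)\le\gamma e^{-Q(y)} .
\end{equation}
Let $B=\{\|z\|\le R\}$, and let $\sigma_k$ be the image of $\mu|_{B^c}$ under $z\mapsto z/s_k$. By \eqref{eq:far}, $\sigma_k\le\gamma\mu$. We can therefore write
\begin{equation}\label{eq:decomp}
\mu=s_k^{-1}\mu|_B+\sigma_k+m_k\pi_k ,
\end{equation}
where $\pi_k$ is a probability measure and $m_k\ge1-1/s_k-\gamma$ is bounded away from zero for large $k$. In particular, the second moments of $\pi_k\le\mu/m_k$ are bounded. The first two terms in \eqref{eq:decomp} have total first moment $b/s_k=0$, so $\pi_k$ has mean zero. Hence $\int f_k\,d\pi_k\ge\phi_k(0)$ for large $k$, and $\phi_k(0)\to0$.

Put $f=f_k-\int f_k\,d\pi_k$ and $G(z)=\cC_kf(z/s_k)$. The bounds above give numbers $\zeta_k\ge0$ tending to zero such that, for large $k$,
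\begin{equation}\label{eq:caps}
G\le\zeta_k\ \text{ on }B,\qquad G(z)\le M(z/s_k)+1\ \text{ for all }z .
\end{equation}
Define $P(z)=f(z)/s_k$ for $z\in B$ and $P(z)=f(z/s_k)$ for $z\notin B$. Since $\int f\,d\pi_k=0$, equation \eqref{eq:decomp} gives $\E P(w)=\E f(w)$.

We also have $G\le P$. Outside $B$ this follows from $\cC_kf\le f$. For $z\in B$, let $Y$ equal $z$ with probability $1/s_k$, and let it be drawn from $\pi_k$ otherwise. Then $\E Y=z/s_k$, $\E f(Y)=P(z)$, and $\E\|Y\|^2\le k$ for large $k$, uniformly over $z\in B$.

\smallskip\noindent\emph{Second-order terms.} Let $v=\min\{P,G^+\}$. Then $G\le v\le P$, $v^+\le G^+$, and $v(z)$ lies between $0$ and $P(z)$. The function
\[
\psi(t)=e^t-1-t=t^2\int_0^1(1-u)e^{ut}\,du
\]
increases as $t$ moves away from zero in either direction. It satisfies
\begin{equation}\label{eq:psi}
\psi(at)\le\max\{a,a^2\}\,e^{(a-1)^+t^+}\psi(t),\qquad a>0 ,
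\end{equation}
by convexity if $a\le1$ and by the integral formula if $a\ge1$.

On $B$, apply \eqref{eq:psi} with $a=\kappa/s_k$ and $t=s_kv(z)$, which lies between $0$ and $f(z)$. Outside $B$, apply it with $a=\kappa$ and $t=v(z)$. Together with \eqref{eq:caps}, this yields
\[
\psi(\kappa v(z))\le
\begin{cases}
\max\{\kappa/s_k,\ \kappa^2/s_k^2\}\,e^{\kappa\zeta_k}\,\psi(f(z)),& z\in B,\\[2pt]
\kappa^2e^{(\kappa-1)(M(z/s_k)+1)}\,\psi(f(z/s_k)),& z\notin B .
\end{cases}
\]
By the substitution $z=s_ky$ and \eqref{eq:far}, the $\mu$-integral of the second expression over $B^c$ is at most $\gamma\kappa^2\,\E\psi(f(w))$. By \eqref{eq:gamma}, we conclude that $\E\psi(\kappa v(w))\le\kappa\,\E\psi(f(w))$ for large $k$. Since $\E v(w)\le\E f(w)$,
\[
\E e^{\kappa G(w)}\le1+\kappa\,\E v(w)+\E\psi(\kappa v(w))
\le1+\kappa\big(\E e^{f(w)}-1\big)\le\big(\E e^{f(w)}\big)^\kappa ,
\]
where the last step is Bernoulli's inequality. Thus $f$ satisfies \eqref{eq:one} with $r=k$ and $\delta=1/k$. So does $f_k$, which differs from $f$ by a constant.
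\end{proof}

\subsection*{C. Many Disturbances}

\begin{lemma}\label{lem:many}
Let $\kappa$ and $D'$ be as in Lemma~\ref{lem:one}, and let $\eta>0$. There is $p_0\in(0,1)$ such that, for all $T$, all closed convex $K\subset\R^{dT}$ and all $p\in(0,p_0]$,
\[
\Pb(s\xi\notin K)\le p\quad\Longrightarrow\quad\Pb(\xi\notin K)\le e^{TD'}p^{\kappa-\eta}.
\]
\end{lemma}

\begin{proof}
Take $r$ and $\delta$ from Lemma~\ref{lem:one}. Let $\cC^t$ denote $\cC_r$ acting on block $t$. For a bounded Lipschitz $F$ on $\R^{dT}$, put $\widetilde F=\cC^1\cdots\cC^TF$.

\smallskip\noindent\emph{Tensorization.} We claim that
\begin{equation}\label{eq:tensor}
\E e^{\kappa\widetilde F(S_\delta\xi)}\le e^{TD'}\big(\E e^{F(\xi)}\big)^\kappa .
\end{equation}
For $T=1$ this is \eqref{eq:one}. For $T>1$, let $\cL F(y_2,\dots,y_T)=\log\E e^{F(w,y_2,\dots,y_T)}$, which is bounded and Lipschitz. The map $\cL$ is monotone, and it is convex by H\"older's inequality. Let $t\ge2$, and let $W$ be a shift of block $t$ that is admissible in the definition of $\cC_r$. Then
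\[
\cL\cC^tF\le\cL\big(\E F(\cdot+W)\big)\le\E(\cL F)(\cdot+W).
\]
Taking the infimum over $W$ gives $\cL\cC^tF\le\cC^t\cL F$. Applying \eqref{eq:one} in the first block, we obtain for every $y=(y_2,\dots,y_T)$
\[
\log\E e^{\kappa\widetilde F(S_\delta w,\,y)}
\le D'+\kappa\,(\cL\cC^2\cdots\cC^TF)(y)
\le D'+\kappa\,(\cC^2\cdots\cC^T\cL F)(y).
\]
Now exponentiate, set $y_t=S_\delta w_t$ and take expectations. The induction hypothesis for $\cL F$ gives \eqref{eq:tensor}.

\smallskip\noindent\emph{From functions to sets.} Choose $u>1/\delta$ with $\kappa r/(\delta u-1)^2\le\eta/2$. Choose $p_0<\chi(u)$ with $2^\kappa p_0^{\eta/2}\le1$. Let $K'=K/s$, $\ell=\log(1/p)$ and
\[
F(y)=\ell\min\{1,\dist(y,K')\}.
\]
Since $\Pb(\xi\notin K')\le p$, we have $\E e^{F(\xi)}\le2$.

Fix $z\notin K$. There is a unit vector $a$ with $a^\top z/s>h:=\sup_{y\in K'}a^\top y$, and Lemma~\ref{lem:ball} gives $h\ge a^\top\E\xi+u$. Hence $y^0=S_\delta z$ satisfies $a^\top y^0\ge h+\delta u$. It follows that $F(y)=\ell$ whenever $|a^\top(y-y^0)|\le\delta u-1$. As $F\ge0$,
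\[
F(y)\ge\ell-\ell\,\frac{(a^\top(y-y^0))^2}{(\delta u-1)^2}\qquad\text{for all }y .
\]
Averaging over an admissible shift of block $t$ lowers this quadratic by at most the constant $\ell r\|a_t\|^2/(\delta u-1)^2$. Since $\sum_t\|a_t\|^2=1$, we obtain $\kappa\widetilde F(S_\delta z)\ge(\kappa-\eta/2)\ell$. This holds for every $z\notin K$. Markov's inequality and \eqref{eq:tensor} now give
\[
\Pb(\xi\notin K)\le e^{TD'}2^\kappa p^{\kappa-\eta/2}\le e^{TD'}p^{\kappa-\eta}.\qedhere
\]
\end{proof}

\subsection*{D. Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
Write $L=\log(1/\varepsilon)$ and $\Theta=\log p_T(\varepsilon)/\log\varepsilon$. By Proposition~\ref{prop:theta}, $\theta$ is continuous on the compact space $[0,\bar\tau]$. It therefore suffices to show that $\Theta\to\theta(\tau)$ along every sequence with $\varepsilon\to0$ and $T/L\to\tau\in[0,\bar\tau]$.

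\smallskip\noindent\emph{Upper Bound.} Take $\kappa$, $D'$ and $\eta<\kappa$ as in Lemma~\ref{lem:many}. That lemma gives
\[
p_T(\varepsilon)\ge\min\big\{p_0,\ e^{-(L+TD')/(\kappa-\eta)}\big\}.
\]
If $\tau<\infty$, use case (i), let $\eta\downarrow0$ and $D'\downarrow D(\kappa)$, and take the infimum over $\kappa$. If $\tau=\infty$, use case (ii), which is available because $\kappa^*>1$, and let $\eta\downarrow0$ and $\kappa\uparrow\kappa^*$. In both cases $\limsup\Theta\le\theta(\tau)$.

\smallskip\noindent\emph{Lower Bound from One Disturbance.} Fix $a\ne0$, and take $K=\{z:a^\top z_1\le u\}$ with $\Pb(a^\top w>u)=2\varepsilon$. Lemma~\ref{lem:tail}(a) gives $\liminf\Theta\ge s^{-\alpha}$. This completes the proof if $\tau=0$ or if $D$ vanishes on $(0,s^\alpha)$.

In the remaining cases, some nonconstant convex $f$ has $\E e^{f(w)}\le1$. Passing to an affine minorant of $f$, we find $a\ne0$ with $\E e^{a^\top w}<\infty$.

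We claim that $D(\kappa)=\infty$ for $\kappa>s^\alpha$. Otherwise the numbers $\Lambda_j=\log\E\exp((\kappa/s)^ja^\top w)$ satisfy $\Lambda_{j+1}\le\kappa\Lambda_j+D(\kappa)$, so $\Lambda_j\le C\kappa^j$ for some $C>0$. Markov's inequality then gives $\Pb(a^\top w>2Cs^j)\le\exp(-C\kappa^j)$ for all $j$, which contradicts Lemma~\ref{lem:tail}(a). The value $\kappa=s^\alpha$ does not lower the infimum in \eqref{eq:theta} either, because $D(\kappa)/\kappa$ is nondecreasing. Hence
\begin{equation}\label{eq:allk}
\theta(\tau)=\inf_{\kappa>0}\frac{1+\tau D(\kappa)}{\kappa},\qquad0<\tau<\infty .
\end{equation}

\smallskip\noindent\emph{Lower Bound for $0<\tau<\infty$.} We combine a separation argument with Cram\'er's change of measure. Fix $\vartheta\in(0,\theta(\tau))$. Let $\cA\subset\R^2$ be the set of all pairs
\[
(h,v)=\Big(\int\log\frac{d\nu}{d\mu}\,d\nu,\ \int f(z/s)\,\nu(dz)\Big).
\]
Here $f$ is as in \eqref{eq:D}, and $\nu$ is a compactly supported probability measure with $d\nu/d\mu$ bounded. Taking $d\nu/d\mu$ proportional to $e^{\kappa f(z/s)}\mathbf 1_{\{\|z\|\le R\}}$ and letting $R\to\infty$ shows that $\sup_{\cA}(\kappa v-h)\ge D(\kappa)$.

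We claim that the convex hull of $\cA$ meets the open quadrant $\{h<1/\tau,\ v>\vartheta/\tau\}$. If not, there are $c_1,c_2\ge0$, not both zero, with $c_2v-c_1h\le(c_2\vartheta-c_1)/\tau$ on $\cA$. We cannot have $c_2=0$, since conditioning $\mu$ on a large ball makes $h$ arbitrarily small. We cannot have $c_1=0$, since the choice $f(z)=a^\top z-\log\E e^{a^\top w}$ and conditioning on a distant ball make $v$ arbitrarily large. So $\kappa=c_2/c_1>0$ satisfies $D(\kappa)\le(\kappa\vartheta-1)/\tau$. By \eqref{eq:allk} this gives $\theta(\tau)\le\vartheta$, a contradiction.

There are thus finitely many pairs $(f_i,\nu_i)$, with values $(h_i,v_i)$, and convex weights $\omega_i$ such that
\[
\sum_i\omega_ih_i<h'<1/\tau\quad\text{for some }h',\qquad\sum_i\omega_iv_i>\vartheta/\tau .
\]
Assign an index $i(t)$ to each $t\le T$ so that the proportion of index $i$ tends to $\omega_i$. Define the closed convex set
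\[
K=\Big\{z:\ \sum_{t=1}^Tf_{i(t)}(z_t/s)\le\vartheta L\Big\}.
\]
By independence and Markov's inequality, $\Pb(s\xi\notin K)\le e^{-\vartheta L}$. Let $\nu=\bigotimes_t\nu_{i(t)}$. By the weak law of large numbers, the set of $z\notin K$ at which $d\nu/d\mu^{\otimes T}\le e^{Th'}$ has $\nu$-probability tending to one. Hence, eventually, $\Pb(\xi\notin K)\ge\frac12e^{-Th'}>\varepsilon$. This proves $\liminf\Theta\ge\vartheta$, and we let $\vartheta\uparrow\theta(\tau)$.

\smallskip\noindent\emph{Lower Bound for $\tau=\infty$.} A set $K$ may ignore some blocks, so $p_T(\varepsilon)$ is nonincreasing in $T$. Comparison with the horizon $\lceil\tau'L\rceil$ gives $\liminf\Theta\ge\theta(\tau')$ for every finite $\tau'>0$. Let $\tau'\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:dilation} and $\theta\ge s^{-\alpha}$, we can choose $\varepsilon_0$ so that all pairs $(\varepsilon,T)$ in the statement satisfy
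\[
2\varepsilon^{\theta(\tau)+\eta}<p_T(\varepsilon),\qquad
2p_T(\varepsilon)<\min\big\{\varepsilon^{\theta(\tau)-\eta/2},\ \chi(1),\ 1\big\}.
\]
Part (a) follows from \eqref{eq:scenario} with $p=2\varepsilon^{\theta(\tau)+\eta}$ and from \eqref{eq:transfer}.

For (b), choose a closed convex $K$ with $\Pb(\xi\notin K)>\varepsilon$ and $\Pb(s\xi\notin K)\le2p_T(\varepsilon)$. Take $X=[0,1]$, $c(x)=-x$ and $g(x,z)=x^+\dist(z,K)$. The point $x=0$ is always feasible. By the union bound, all $s\xi^{(j)}$ lie in $K$ with probability at least $1-\varepsilon^{\eta/2}$. On that event $\hat x_{N,s}=1$, and $V(1)>\varepsilon$.

If $\E w=0$, then $0\in K$ by Lemma~\ref{lem:ball} applied to $K/s$. By the bipolar theorem, $K$ is a countable intersection of sets $\{z:a_i^\top z\le1\}$. For large $m$, the intersection of the first $m$ sets still has a complement of probability greater than $\varepsilon$. The same argument then applies to $g(x,z)=\max_{i\le m}x\,a_i^\top z-1$.
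\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We use the double-sampling bound of \cite{BEHW89}. Suppose that a class of sets has at most $\Pi$ traces on any $2N$ points, and that $pN\ge8$. Then the probability that some set of measure greater than $p$ contains none of $N$ independent samples is at most $2\Pi\,2^{-pN/2}$.

The trace of $\{z:g(x,sz)>0\}$ on $2N$ points is determined by which of $2Nm$ affine functions of $x\in\R^n$ are positive. Hence we may take $\Pi=(2Nm+1)^n$. So, except with probability $\beta/(2N^2)$, every feasible point satisfies
\[
V_s(x)\le\frac8N\Big(n\log(2Nm+1)+\log\frac{4N^2}{\beta}\Big)\le\varepsilon^{\theta(\tau)-o(1)} .
\]
Fix $\eta\in(0,1)$. By \eqref{eq:theta}, $(1-\eta)\,\theta(\tau/(1-\eta))\le\theta(\tau)-\eta s^{-\alpha}$. Theorem~\ref{thm:dilation}, with $\bar\tau/(1-\eta)$ in place of $\bar\tau$, therefore gives
\[
p_T(\varepsilon^{1-\eta})\ge\varepsilon^{\theta(\tau)-\eta s^{-\alpha}+o(1)} .
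\]
By \eqref{eq:transfer}, $V(x)\le\varepsilon^{1-\eta}$ for small $\varepsilon$, and $\eta$ is arbitrary. The last assertion follows from $\sum_N\beta/(2N^2)<\beta$.
\end{proof}

\subsection*{E. The Examples}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For (b), $Q(z)\sim z^2/2$, so $\alpha=2$. Put $t=\sqrt{2\log(1/\rho)}$. As $\rho\to0$, we have $\E e^{tw}=(1-\rho)\rho^{-\rho}+1\to2$, while $\E e^{\kappa tw/s}\ge\rho^{1-\kappa^2/s^2}\to\infty$ for each $\kappa>s$. So $D(\kappa)>0$ for small $\rho$, and \eqref{eq:kappa} gives the claim.

For (a), the case $\alpha\le1$ follows from \eqref{eq:kappa}. Let $\alpha>1$ and $\gamma=\min\{\alpha,2\}$. By \eqref{eq:kappa}, it suffices to prove $D(s^\gamma)=0$. Rescaling $w$ does not change $D$, so we take $Q(z)=Q(0)+|z|^\alpha/\alpha$ and write $\varphi=e^{-Q}$. By monotone convergence, we need only consider functions $f$ that are maxima of finitely many affine functions.

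For $G=e^f$, write $\Ent G=\E[G\log G]-\E G\log\E G$, with $G$ evaluated at $w$. We will show that
\begin{equation}\label{eq:slsi}
\gamma\Ent G\le\E[wG'(w)] .
\end{equation}
This suffices by Gross's differentiation argument \cite{Gro75,GKLZ10}. Indeed, with $G_t(z)=\exp(t^\gamma f(z/t))$,
\[
\frac{d}{dt}\Big(t^{-\gamma}\log\E G_t\Big)=\frac{\gamma\Ent G_t-\E[wG_t'(w)]}{t^{\gamma+1}\,\E G_t}\le0 ,
\]
and we compare $t=s$ with $t=1$. To prove \eqref{eq:slsi}, normalize $\E G=1$.

\smallskip\noindent\emph{The case $1<\alpha\le2$.} Let $U=Q-f$, so that $e^{-U}$ is a probability density. Integration by parts gives $\E|w|^\alpha=1$ and $\E[wG']=\E[G\,(|w|^\alpha-1)]$. Therefore
\[
\E[wG']-\alpha\Ent G=\alpha\Big(\int Ue^{-U}-\int Qe^{-Q}\Big).
\]
For $t\ge\min U$, let $2r(t)$ be the Lebesgue measure of $\{U<t\}$. The function $U$ is continuous, tends to infinity, and has finitely many strictly convex $C^1$ pieces. Hence $r$ is continuous, increases strictly from $0$ to $\infty$, and is $C^1$ outside a finite set.

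For $t$ outside a finite set, let $(x,y)$ be a component of $\{U<t\}$. Since $f$ is convex and $Q''$ is even and nonincreasing in $|z|$,
\[
U'(y)-U'(x)\le Q'(y)-Q'(x)\le2Q'\big((y-x)/2\big)\le2Q'(r(t)).
\]
Consequently,
\[
2r'(t)\ge\frac1{U'(y)}+\frac1{|U'(x)|}\ge\frac4{U'(y)-U'(x)}\ge\frac2{Q'(r(t))},
\]
so $Q(r(t))-t$ is nondecreasing. Let $U^*(z)=r^{-1}(|z|)$, which is equimeasurable with $U$. Both $U^*$ and $e^{Q-U^*}$ are nondecreasing in $|z|$, and the latter has $\mu$-mean one. Chebyshev's association inequality and the nonnegativity of relative entropy give
\[
\int Ue^{-U}=\E\big[U^*e^{Q-U^*}\big]\ge\E U^*(w)\ge\E Q(w).
\]
This proves \eqref{eq:slsi}.

\smallskip\noindent\emph{The case $\alpha>2$.} We use the semigroup method \cite{BE85}, weighted by the Stein kernel (see \cite{Sau18})
\[
\omega(z)=\frac1{\varphi(z)}\int_{|z|}^\infty y\varphi(y)\,dy=\int_0^\infty(|z|^\alpha+\alpha t)^{2/\alpha-1}e^{-t}\,dt .
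\]
It is positive, even and decreasing in $|z|$. It satisfies $(\omega\varphi)'=-z\varphi$, and hence is $C^2$. Put $\zeta(z)=-\int_{|z|}^\infty\omega\omega'\varphi$. Then $\zeta'=\omega\omega'\varphi$, and $0\le\zeta\le\omega^2\varphi/2$ because $\varphi$ decreases in $|z|$.

On $J=[-R,R]$, solve $\partial_tH=\omega H''-zH'=(\omega\varphi H')'/\varphi$ with $H'(\pm R)=0$ and initial value $G$. The equation is uniformly parabolic. Its solution is positive, is $C^3$ in space for $t>0$, and tends to $G$ in the Sobolev space $W^{1,2}(J)$ as $t\to0$. As $t\to\infty$, it tends to the $\mu$-average of $G$ over $J$.

Let $u=H'/H$ and $I(t)=\int_J\omega\varphi Hu^2$. Then $\frac d{dt}\int_J\varphi H\log H=-I$, and $\omega\varphi\,\partial_tH'=(\omega^2\varphi H'')'-\omega\varphi H'$. We integrate by parts, using $H''=H(u'+u^2)$. All boundary terms vanish because $u(\pm R)=0$, and we get
\begin{align*}
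\frac{dI}{dt}&=\int_J\omega\varphi\,\big(2u\,\partial_tH'-u^2\,\partial_tH\big)
=-2I-\int_JH\big(2\omega^2\varphi\,(u')^2-\zeta'u^3\big)\\
&=-2I-\int_JH\big(2\omega^2\varphi\,(u')^2+3\zeta u^2u'+\zeta u^4\big)\\
&\le-2I-\int_JH\zeta\,\big(4(u')^2+3u^2u'+u^4\big)\le-2I .
\end{align*}
The total decrease of $\int_J\varphi H\log H$ is therefore at most $I(0)/2$. Letting $R\to\infty$ gives $2\Ent G\le\E[\omega(G')^2/G]$. Finally, convexity of $f$ gives $G''\ge(G')^2/G$ in the sense of measures, so
\[
\E[wG'(w)]=\int\omega\varphi\,dG'\ge\E\big[\omega(G')^2/G\big]\ge2\Ent G .\qedhere
\]
\end{proof}

\end{document}
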